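# Mean-Field Bounds and Covariance Signs for Compartmental Spreading Processes with Recovery: A Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which compartmental spreading processes are bounded by their mean-field approximations. We treat every compartmental diagram in which each infectious compartment can be both caught and recovered from. We ask for guarantees valid on all networks, with arbitrary node-dependent rates and independent initial states. Three statements turn out to be equivalent: the covariances in the moment equations have fixed signs; mean field over-approximates the probability of every infectious compartment; and the diagram is $SIS$ or a birth–death extension of it. The expected time spent in each infectious compartment is over-approximated for exactly one further family, which generalizes $SIR$. For all other diagrams, apart from an explicit family modeled on $SEIS$, mean field can underestimate this time by an arbitrarily large factor. The classification is unchanged on undirected networks. In contrast, for unrestricted diagrams with prescribed rates and deterministic initial states, both the validity of the mean-field bound and the sign of a given covariance are undecidable.

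## I. Introduction

### A. Motivation, Background, and Contributions

Spreading processes on networks are usually analyzed through their mean-field approximations [2], [3]. A design based on such an approximation is safe when the approximation lies above the true infection probabilities. This is so for the Susceptible-Infected-Susceptible ($SIS$) process, because the covariances that mean field discards have a known sign.

Watkins, Nowzari, Preciado and Pappas [1] studied this issue for general compartmental processes. They constructed bounding systems from the Fréchet inequalities and showed how covariance signs could be used to tighten them. They left open the problem of determining when such signs exist. We answer this question, and the related question of when mean field is itself a bound, under one structural assumption.

*Literature Review.* Non-negative correlation for $SIS$ follows from a theorem of Harris [4]; see Donnelly [5] and Cator and Van Mieghem [6]. The resulting mean-field bound is proved in [7]. McVinish [8] gives sufficient conditions for other two-state processes, and Foxall [9] studies positive correlations for additive multi-type systems.

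For the Susceptible-Infected-Removed ($SIR$) process, the correlation claim of [6] was refuted in [10]. Mean field nevertheless bounds the number of removals. Wilkinson, Ball and Sharkey [11], [12] proved results of this kind using the message-passing bound of Karrer and Newman [13].

For general diagrams, there are finite-horizon error estimates when all edge weights are small [14], [15], but these do not give the direction of the error. The lack of a one-sided guarantee motivates the Fréchet-based controller of [16]. We know of no earlier characterization of the diagrams for which mean field is a bound.

*Statement of Contributions.* We use the model of [1], with arbitrary node-dependent rates, and take the initial states to be independent. We assume that every infectious compartment can be reached from a healthy one and can lead back to a healthy one. Theorem 1 then gives the following classification, in terms of three families defined in Section II-B.

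- Fixed covariance signs, and the pointwise mean-field bound, each hold exactly for *ladders*, which generalize $SIS$.
- The time-integrated bound holds exactly for ladders and for *one-shot* diagrams, which generalize $SIR$.
- Outside the one-shot diagrams and the *loops*, which include ladders and $SEIS$, no constant multiple of the mean-field prediction is a bound.

The sufficiency proofs adapt the methods of [4], [7] and [11]–[13]. The main contribution is the converse, which shows that these two mechanisms are the only ones. Theorem 2 shows that, for unrestricted diagrams with prescribed rates and deterministic initial states, the corresponding questions have no algorithmic answer.

### B. Preliminaries

*Dynamical systems.* A vector field $f$ is cooperative if its Jacobian has non-negative off-diagonal entries. Suppose $f$ is cooperative on a convex set containing two trajectories with $\dot y\le f(y)$, $\dot z=f(z)$ and $y(0)=z(0)$. Then $y\le z$, by Kamke's comparison theorem.

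*Probability.* A law on a finite partially ordered set is *associated* if any two increasing functions have non-negative covariance. Product laws on products of totally ordered sets are associated. Harris' theorem [4] states that a Markov chain preserves association if its semigroup preserves increasing functions and all its jumps are between comparable states.

We also use a standard coupling bound. If two chains have the same initial law and their jump rates differ in total by at most $r(t)$, they can be coupled to agree on $[0,T]$ with probability at least $1-\mathbb E\int_0^T r$.

*Graph theory.* An edge $c\to c'$ has *tail* $c$ and *head* $c'$. Paths are directed, repeat no vertex, and may have length zero.

## II. Compartmental Spreading Process Model

### A. Spreading Process Construction

A *diagram* is a directed graph without self-loops on a finite set $\mathcal C$ of compartments. Each edge, or *transition*, is internal or external, and at least one is external. An external transition $c\to c'$ has a nonempty set $\mathcal A(c,c')\subseteq\mathcal C$, whose members *drive* it. A compartment that drives some transition is an *affector*. Affectors are the infectious compartments.

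An *instance* consists of a finite set of nodes, independent initial states $x_i(0)\in\mathcal C$, and constant non-negative rates $\delta,\beta$. Node $i$ takes an internal transition $c\to c'$ at rate $\delta_i^{c\to c'}$, and an external one at rate
$$\sum_{j\ne i}\ \sum_{a\in\mathcal A(c,c')}\beta_{ij}^{a;\,c\to c'}\,\mathbf 1\{x_j(t)=a\}. \tag{1}$$
We write $p_i^c(t)=\Pr(x_i(t)=c)$ and, for $i\neq j$,
$$\sigma_{ij}^{c,a}(t)=\Pr(x_i(t)=c,\ x_j(t)=a)-p_i^c(t)\,p_j^a(t).$$
This covariance appears in the equations for $p$ when $a$ drives a transition out of $c$. We then call it a *closure covariance*.

A compartment is *live* if some affector can be reached from it. It is *healthy* if no affector can be reached from it by internal transitions alone. In particular, affectors are live and are not healthy.

**Assumption 1.** *Every affector can be reached from a healthy compartment, and can reach a healthy compartment.*

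All four epidemic models studied in [1] satisfy this assumption.

### B. Approximation Guarantees

The mean-field approximation sets the closure covariances to zero. Equivalently, its solution $\phi_i(t)$ is the law of a chain on $\mathcal C$ with initial law $p_i(0)$, in which each indicator in (1) is replaced by $\phi_j^a(t)$.

We consider three properties of a diagram. Each is quantified over all instances, nodes and times.

- **(G1)** For each pair $(c,a)$ giving a closure covariance, either $\sigma_{ij}^{c,a}\ge0$ always or $\sigma_{ij}^{c,a}\le0$ always.
- **(G2)** $p_i^a(t)\le\phi_i^a(t)$ for every affector $a$.
- **(G3)** $\int_0^Tp_i^a\le\int_0^T\phi_i^a$ for every affector $a$.

A diagram has *unbounded error* if, for every $K$, we have $\int_0^Tp_i^a>K\int_0^T\phi_i^a$ for some instance, node, affector and horizon.

The following families will appear in the classification.

- A diagram is a **loop** if it is strongly connected and its compartments can be labeled $0,\dots,k$ so that the upward transitions are exactly $m\to m+1$, the only external transition is $0\to1$, and the only affector is $k$.
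- A **ladder** is a loop whose downward transitions all have the form $m\to m-1$.
- An external transition $c\to c'$ **pre-empts** if some path from $c$ to an affector avoids $c'$. A diagram is **one-shot** if no external transition pre-empts, and no transition enters a live tail of an external transition.

### C. Bounding Approximations

**Lemma 1 (Ladders).** *Every ladder satisfies (G1) and (G2).*

**Proof.** Order configurations coordinatewise. Each jump changes one coordinate by one. If $x\le y$ and $x_i=y_i$, the upward rate of node $i$ is at least as large in $y$ as in $x$, and its downward rates agree. The process can therefore be coupled monotonically, and Harris' theorem applies. Since $\mathbf 1\{x_i=0\}$ is decreasing and $\mathbf 1\{x_j=k\}$ is increasing, $\sigma_{ij}^{0,k}\le0$. This is (G1).

Put $q_i^m=\Pr(x_i\ge m)$, so that $q_i^{k+1}=0$. Then
$$\dot q_i^1\le(1-q_i^1)\sum_j\beta_{ij}q_j^k-\delta_i^{1\to0}(q_i^1-q_i^2),$$
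$$\dot q_i^m=\delta_i^{m-1\to m}(q_i^{m-1}-q_i^m)-\delta_i^{m\to m-1}(q_i^m-q_i^{m+1}),\qquad 2\le m\le k.$$
The right-hand side is cooperative on the unit cube, and the mean-field solution satisfies these relations with equality. Comparison gives (G2). ∎

**Lemma 2 (One-Shot Diagrams).** *Every one-shot diagram satisfies (G3).*

**Proof.** Let $\mathcal C_0$ be the set of live tails of external transitions. Each $c\in\mathcal C_0$ has only one external transition $c\to c'$. Indeed, if $c\to c''$ were another, a shortest path from $\{c',c''\}$ to an affector would show that one of the two pre-empts.

No transition enters $\mathcal C_0$. A node that starts outside $\mathcal C_0$ therefore visits affectors through internal transitions alone. A node that starts in $c\in\mathcal C_0$ visits no affector before reaching $c'$.

We use Sellke's threshold construction [17]. Give each node $i$ that starts in $c\in\mathcal C_0$ three independent objects:

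- a unit exponential variable $\Theta_i$;
- a run of the internal transitions from $c$, which leaves $c$ at time $\zeta_i$ and first hits $c'$ at time $\rho_i\in[\zeta_i,\infty]$;
- a run $Y_i$ of the internal transitions from $c'$.

Let $O_j^a(t)$ be the time node $j$ spends in $a$ during $[0,t]$, and let $\Lambda_i^c=\sum_{j,a}\beta_{ij}^{a;c\to c'}O_j^a$. The arrival time $A_i$ of node $i$ at $c'$ satisfies
$$\{A_i>t\}=\{\rho_i>t,\ \Lambda_i^c(t\wedge\zeta_i)<\Theta_i\}. \tag{2}$$
For each affector $a$,
$$O_i^a(t)=\int_0^t\mathbf 1\{A_i\le t-s\}\,\mathbf 1\{Y_i(s)=a\}\,ds. \tag{3}$$

Fix $i$. Mark with a tilde the process built from the same data after the influence of $i$ on other nodes is removed. We claim that $\tilde A_l\ge A_l$ for all $l$. If not, choose $l$ with $t=\tilde A_l<A_l$ and $t$ minimal. By (3), all occupation times satisfy $\tilde O\le O$ on $[0,t]$, and so $\tilde\Lambda_l\le\Lambda_l$ there. Since $A_l>t$, (2) gives $\tilde A_l>t$, a contradiction. In particular, $\tilde\Lambda_i^c\le\Lambda_i^c$.

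When $x_i(0)=c$, the two processes agree until $A_i$, so $\tilde A_i=A_i$. Also, $\tilde\Lambda_i^c$ is independent of the initial state and the other data of node $i$. Put $\lambda_i^c(t)=\mathbb E\Lambda_i^c(t)$. By (2) and Jensen's inequality,
$$\Pr(A_i>t\mid x_i(0)=c)=\mathbb E\big[\mathbf 1\{\rho_i>t\}e^{-\tilde\Lambda_i^c(t\wedge\zeta_i)}\big]\ge\mathbb E\big[\mathbf 1\{\rho_i>t\}e^{-\lambda_i^c(t\wedge\zeta_i)}\big]. \tag{4}$$
The mean-field chain satisfies (4) with equality, once $\lambda_i^c(t)$ is replaced by $\sum_{j,a}\beta_{ij}^{a;c\to c'}\int_0^t\phi_j^a$.

Let $\Delta(t)\ge0$ be the maximum of $\int_0^s(p_j^a-\phi_j^a)$ over $s\le t$, nodes $j$ and affectors $a$. Let $L$ be the sum of all the weights $\beta$. By (4), the exact probability of arrival by time $t$ exceeds the mean-field one by at most $L\Delta(t)$. Taking expectations in (3) gives $\Delta(t)\le L\int_0^t\Delta$. Hence $\Delta=0$. ∎

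### D. Obstructions to Bounding

We now find the structures that prevent a bound. A *relay* consists of two paths:

- a path $c_0\to c_1\to\dots\to c_k$, with $k\ge1$, whose first transition is external and whose *end* $c_k$ is an affector;
- a path from $c_k$ that stays in $\{c_1,\dots,c_k\}$ until its last compartment $y$, which lies outside that set.

The relay is *closed* if $y=c_0$ and *open* otherwise. It *covers* the diagram if $\{c_0,\dots,c_k\}=\mathcal C$. An affector is *open* if it is the end of some open relay. Note that an affector $c_m$ with $1\le m<k$ is open, since we may stop at $c_m$ and exit to $c_{m+1}$.

Two patterns matter, besides pre-emption.

- A *re-entry* is an open affector that drives a transition whose tail is live and is entered by some transition.
- A *dilution* is a cyclic sequence of relays $R_1,\dots,R_m$, with $m\ge1$, in which the end of each drives the first transition of the next, no end is open, and $R_1$ does not cover the diagram.

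**Lemma 3 (Structure).** *Under Assumption 1, every affector is the end of a relay. If there is no re-entry and no dilution, then one of the following holds.*

*(a) Every affector is open, and no transition enters a live tail of an external transition.*

*(b) The diagram satisfies the definition of a loop, except that some downward transitions may be external.*

**Proof.** Let $b$ be an affector. A path from a healthy compartment to $b$ contains an external transition. Keep the part $c_0\to\dots\to c_k=b$ that begins with the last such transition. None of $c_1,\dots,c_k$ is healthy, while $b$ can reach a healthy compartment. The path therefore extends to a relay, which we call $R(b)$.

If every affector is open, the absence of re-entry gives (a). Otherwise, take an affector $b$ that is not open. Then $R(b)$ is closed, so its first compartment is live and is entered by a transition. As there is no re-entry, the drivers of its first transition are not open. Repeating this step produces a cycle of relays $R(\cdot)$ whose ends are not open. As there is no dilution, these relays cover the diagram.

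Fix one of them, $c_0\to\dots\to c_k=b$. It is closed, so the diagram is strongly connected. Some compartment is healthy, and this can only be $c_0$. An affector among $c_1,\dots,c_{k-1}$ would be open, and by strong connectivity it would form a re-entry. Thus $b$ is the only affector. Every relay is now a cycle by itself, and so must cover the diagram.

Consider a path to $b$ that starts with an external transition and does not enter $c_0$. It extends to a relay, because $b$ can reach $c_0$. It must therefore contain every compartment. All transitions out of the healthy compartment $c_0$ are external. It follows that there is no transition $c_l\to c_m$ with $m\ge l+2$, and no external transition $c_l\to c_{l+1}$ with $l\ge1$. This is (b). ∎

The constructions below use the following conventions.

- Rates that are not mentioned are zero. A node whose rates are all zero is *frozen*.
- A node frozen in $a$ can supply a constant rate to any transition driven by $a$, in the exact process and in mean field alike. We may thus assign a constant rate to *any* transition.
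- A *coin* for $a$ is a frozen node that is in $a$ with probability $1/2$, and in another fixed compartment otherwise. We write $X$ for the indicator that it is in $a$. Mean field replaces $X$ by $1/2$.
- A node *fires* when it takes the external transition under discussion. It *runs a relay at speed $M$* if all transitions of the relay, other than the first, have rate $M$.

We also need time-varying inputs. Fix a horizon $T$. Let $\mathcal S_a$ be the closed convex cone in $L^1[0,T]^2$ generated by the pairs $(p_j^a,\phi_j^a)$ of all instances. We call its elements *signals*.

**Lemma 4 (Applying a Signal).** *Take an instance, a node $i$, a transition driven by $a$, and $(u,\hat u)\in\mathcal S_a$. Add $u(t)$ to the rate of that transition at $i$ in the exact process, and add $\hat u(t)$ in mean field. The resulting joint law and mean-field solution are uniform limits on $[0,T]$ of those of genuine instances, restricted to the original nodes.*

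**Proof.** By the coupling bound and Gronwall's inequality, both objects depend continuously on the signal in $L^1$. We may therefore assume that $(u,\hat u)=\sum_jw_j(p_j^a,\phi_j^a)$, with the nodes $j$ taken from one auxiliary instance.

Add $N$ independent copies of that instance, and let each copy of $j$ act on $i$ with weight $w_j/N$. The added mean-field rate is exactly $\hat u$. The added exact rate has mean $u(t)$ and variance $O(1/N)$. Apply the coupling bound and let $N\to\infty$. ∎

**Lemma 5 (Pre-emption).** *A diagram with a pre-empting transition has unbounded error.*

**Proof.** Let $c\to c'$ pre-empt, and take a path from $c$ to an affector $b$ that avoids $c'$. Start a node in $c$, give the path unit rates, and let a coin drive $c\to c'$ at rate $MX$. The event $X=0$ keeps $\int_0^1p^b$ bounded away from zero. In mean field the rate is $M/2$, so $\int_0^1\phi^b\to0$ as $M\to\infty$. ∎

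**Lemma 6 (Open Affectors).** *If some affector is open, then (G2) fails and some closure covariance takes a positive value.*

**Proof.** Take an open relay ending at $b$. Let $G(t)$ be the probability that a node started in $c_1$, and running the relay at speed $1$, is in $b$ at time $t$. This function decays exponentially. Put $\gamma=\int_0^\infty G>0$, and let $Y$ have density $G/\gamma$. Write $v_{M,\lambda}$ for the density of $Y/M$ plus an independent exponential variable of rate $\lambda$.

Let node $j$ start in $c_0$, run the relay at speed $M$, and fire at rate $1+MX$. It fires exactly once, so
$$u_M:=\frac M\gamma p_j^b=\frac12v_{M,1}+\frac12v_{M,1+M},\qquad \hat u_M:=\frac M\gamma\phi_j^b=v_{M,1+M/2}. \tag{5}$$
These probability densities have different means. Hence $u_M>\hat u_M$ somewhere, and (G2) fails.

In the same way, $v_{M,1}(t)>v_{M,1+M}(t)$ for some $t>0$. Add a node $j'$ that starts in $c_0$, fires at rate $X$, moves forward at unit rates, and stops in $b$. Choose a transition $d\to d'$ driven by $b$. Let node $i$ start in $d$ and take this transition at rate $\mathbf 1\{x_{j'}=b\}$.

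Given $X$, the events $\{x_i(t)=d\}$ and $\{x_j(t)=b\}$ are independent. Each is strictly more likely when $X=0$. Therefore $\sigma_{ij}^{d,b}(t)>0$. ∎

For large $M$, mean field places all of the signal (5) near time zero, while half of the exact signal arrives later. A node that becomes susceptible after time zero responds only to the later part.

**Lemma 7 (Re-entry).** *A diagram with a re-entry has unbounded error.*

**Proof.** Let an open affector drive $d\to d'$, where $d$ is live, and let $z\to d$ be a transition. By Lemma 5 we may assume there is no pre-emption. There is then a path $d\to d'\to\dots\to b$ to an affector.

Start a node in $z$. Give unit rate to $z\to d$ and to the transitions of the path after the first. Apply the signal $2e^T(u_M,\hat u_M)$ from (5) to $d\to d'$.

The node is in $d$ at time $t$ with probability at most $t$. The densities $v_{M,1+M}$ and $v_{M,1+M/2}$ have means $O(1/M)$, so they cause $O(1/M)$ firings in expectation. Also, $v_{M,1}\to e^{-t}$ in $L^1$. Letting $M\to\infty$, we may thus take the exact firing rate to be $e^{T-t}\ge1$ and the mean-field firing rate to be $0$.

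If $z$ is not on the path, then $\int_0^Tp^b>0=\int_0^T\phi^b$ in this limit, and we are done.

If $z$ is on the path, then $d\to d'\to\dots\to z\to d$ is a cycle. Let $N(T)$ be the expected time that the exact node spends in $z$ during $[0,T/2]$ when it is confined to this cycle. All its rates are at least $1$, and each visit to $z$ has mean length $1$, so $N(T)\to\infty$. The mean-field node spends expected time at most $1$ in $z$. This settles the case $z=b$.

If $z\ne b$, lower the rate of the path transition out of $z$ to $\eta$. Then $\int_0^T\phi^b\le\eta T$. As $\eta\to0$, the exact node takes this transition by time $T/2$ with probability $(1+o(1))\eta N(T)$. It then spends expected time at least $T/2-|\mathcal C|$ in $b$. The limiting ratio is at least $N(T)(1/2-|\mathcal C|/T)$, which is unbounded in $T$. ∎

The next obstruction comes from feedback. If a node takes part in the epidemic with probability $\varepsilon$, mean field applies the factor $\varepsilon$ again each time the infection returns to that node.

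**Lemma 8 (Dilution).** *A diagram with a dilution has unbounded error, and some closure covariance takes a positive value.*

**Proof.** If the dilution has only one relay, list it twice, so that $m\ge2$. Let $R_l$ have first compartment $t_l$, end $b_l$ and compartment set $Z_l$. All these relays are closed. Choose $z\notin Z_1$.

Use $m$ nodes. For $l\ge2$, node $l$ starts in $t_l$, fires at rate $\mathbf 1\{x_{l-1}=b_{l-1}\}$, moves forward along $R_l$ at unit rates, and stops in $b_l$. Node $1$ runs $R_1$ at speed $1$ and fires at rate $\mathbf 1\{x_m=b_m\}$. It starts in $b_1$ with probability $\varepsilon$. Otherwise it starts, and remains, in $z$.

Given that node $1$ starts in $b_1$, node $m$ reaches $b_m$ by time $1$ with positive probability. From then on, node $1$ is an irreducible chain on $Z_1$. Hence $\int_0^Tp_1^{b_1}=\varepsilon N(T)$, where $N(T)\to\infty$ and $N$ does not depend on $\varepsilon$.

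In mean field, node $1$ has total mass $\varepsilon$ in $Z_1$. By induction, $\phi_l^{b_l}(t)\le\varepsilon t^{l-1}$. For fixed $T$, node $1$ therefore fires $O(\varepsilon^2)$ times in expectation. Let $\gamma_0<\infty$ be the expected time spent in $b_1$ by a node that starts there, runs $R_1$ at speed $1$, and never fires. Then
$$\int_0^T\phi_1^{b_1}\le\varepsilon\gamma_0+O(\varepsilon^2).$$
Letting $\varepsilon\to0$ and then $T\to\infty$ gives unbounded error.

Finally, the events $\{x_1(1)=t_1\}$ and $\{x_m(1)=b_m\}$ each require $x_1(0)=b_1$. Their intersection has probability $\kappa\varepsilon$ for a constant $\kappa>0$. So $\sigma_{1m}^{t_1,b_m}(1)\ge\kappa\varepsilon-\varepsilon^2>0$ for small $\varepsilon$. ∎

It remains to treat loops with a long downward transition.

**Lemma 9 (Loops).** *For a loop that is not a ladder, (G3) fails and the closure covariance takes a positive value.*

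**Proof.** *Step 1: an extra early infection can lower the later infection probability.* Among the transitions $r\to l$ with $l\le r-2$, choose one with $r$ maximal. By strong connectivity, $m\to m-1$ is a transition for each $m>r$. We use only these transitions, the transition $r\to l$, and the upward ones.

For a node that starts in $1$ and never fires, let $G(t)$ and $F(t)$ be the probabilities of being in $k$ and in $0$. Since $1\to0$ is not used, $F(t)=O(t^2)$. We claim that the rates can be chosen so that $G'(s)<0$ for some $s>0$.

If $l=0$, take unit rates. Then $G$ is positive and tends to zero, which proves the claim.

If $l\ge1$, give unit rates to the cycle $l\to\dots\to r\to l$, whose length is $n\ge3$. Give rate $3$ to the upward transitions from $1$ to $l$ and to the downward transitions above $r$. Give rate $\eta$ to the upward transitions from $r$ to $k$. Let $Q$ be the generator on $\{1,\dots,k\}$.

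At $\eta=0$, $Q$ is block triangular. Its eigenvalues are $\omega-1$ for the $n$th roots of unity $\omega$, and possibly $-3$. For small $\eta>0$, the nonzero eigenvalues of largest real part are therefore a simple non-real pair $-\alpha\pm\mathrm i\nu$.

Upward jumps have size one. By Cramer's rule, the Laplace transform of $G$ is thus the product of the upward rates divided by $\det(\xi I-Q)$, so every eigenvalue is a pole. Hence
$$G(t)=G(\infty)+e^{-\alpha t}\big(A\cos(\nu t+\theta)+o(1)\big),\qquad A\ne0,$$
and the claim follows.

Since $F(\tau)=O(\tau^2)$, for small $\tau>0$ we have
$$H:=G(s+\tau)+F(\tau)G(s)<G(s). \tag{6}$$

*Step 2: $(w,w)\in\mathcal S_k$ for every non-negative $w\in L^1[0,T]$.* Give all internal transitions unit rate. Let $g$ be the probability of being in $k$ when started in $1$ without firing, normalized to a probability density on $[0,\infty)$. Let $\mu$ be its mean, and put $g_M(t)=Mg(Mt)$. Scaling the rates shows that $(g_M,g_M)\in\mathcal S_k$.

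Suppose $(w,w)\in\mathcal S_k$. Apply $(\eta w,\eta w)$ to a node started in $0$ whose internal rates are all $M$. Dividing by $\eta$ and letting $\eta\to0$ shows that $(w*g_M,w*g_M)\in\mathcal S_k$.

We thus obtain the functions $g_L*g_M^{*N}$. With $M=N\mu/t_0$ and $N\to\infty$, they converge in $L^1$ to $g_L(\cdot-t_0)$, by the law of large numbers. Mixing over $t_0$ gives $w*g_L$ for any $w\ge0$. Letting $L\to\infty$ gives $w$.

*Step 3: a positive covariance and a pointwise violation.* Fix $T>\tau+s$. A source node starts in $k$ or in $1$, with equal probabilities. It leaves $k$ at rate $M$ and has no other rates. Nodes $i$ and $j$ start in $0$ and fire at rate $M^2$ while the source is in $k$. Node $j$ has the internal rates of Step 1. It also receives the signal $(w,w)$ with $w=M^2\mathbf 1_{[\tau,\tau+1/M]}$.

As $M\to\infty$, each burst of input has vanishing duration and diverging integral. In the limit it moves a node from $0$ to $1$ instantly and has no other effect.

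If the source starts in $k$, both nodes fire at time $0$, and $j$ fires again at $\tau$ if it has returned to $0$. It is then in $k$ at time $\tau+s$ with limiting probability $H$. Otherwise $i$ stays in $0$, node $j$ fires only at $\tau$, and the limiting probability is $G(s)$. In mean field the first burst has rate $M^2e^{-Mt}/2$, so it always takes effect. At time $\tau+s$ we obtain
$$p_j^k\to\frac{H+G(s)}2,\qquad\phi_j^k\to H,\qquad\sigma_{ij}^{0,k}\to\frac{G(s)-H}4.$$
By (6) and Lemma 4, some instance has a positive closure covariance, and has $u:=p_j^k>\hat u:=\phi_j^k$ on an interval $J\subset[0,T]$.

*Step 4: a violation of (G3).* Let $\pi(x)$ be the stationary probability of $k$ when the internal rates are $1$ and the firing rate is $x>0$. By the renewal-reward theorem, $\pi(x)=\mu_1x/(1+\mu_2x)$ for constants $\mu_1,\mu_2>0$. So $\pi$ is bounded and strictly increasing.

Let $w=1$ on $J$ and $w=B$ elsewhere. Apply the signal $M(w+u,w+\hat u)$ to a new node whose internal rates are all $M$. Let $t>0$ be a continuity point of $w$. On $[t-R/M,t]$, after rescaling time, this node converges as $M\to\infty$ to a fixed irreducible chain run for time $R$. Since $R$ is arbitrary, dominated convergence gives
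$$\int_0^T(p^k-\phi^k)\longrightarrow\int_0^T\big(\pi(w+u)-\pi(w+\hat u)\big).$$
The contribution of $J$ is positive and does not depend on $B$. The remaining contribution tends to zero as $B\to\infty$. So (G3) fails. ∎

### E. The Classification

**Theorem 1.** *Let a diagram satisfy Assumption 1.*

1. *(G1) holds if and only if (G2) holds, if and only if the diagram is a ladder.*
2. *(G3) holds if and only if the diagram is a ladder or is one-shot.*
3. *If the diagram is neither a loop nor one-shot, it has unbounded error.*

**Proof.** Suppose the error is not unbounded. By Lemmas 5, 7 and 8, there is no pre-emption, re-entry or dilution, so Lemma 3 applies. In case (a), the diagram is one-shot. In case (b), an external downward transition would pre-empt, so the diagram is a loop. This proves part 3. Part 2 now follows from Lemmas 1, 2 and 9.

Ladders satisfy (G1) and (G2) by Lemma 1. Conversely, (G2) implies (G3), so it forces the diagram to be a ladder or one-shot. In a one-shot diagram every relay is open, and a relay exists by Lemma 3. Lemma 6 excludes this case.

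Finally, assume (G1). Every closure covariance $\sigma_{ij}^{c,a}$ can be negative: let $j$ be a coin for $a$, and let $i$ start in $c$ and leave at rate $X$. So no closure covariance is ever positive. By Lemmas 6 and 8, no affector is open and there is no dilution. In particular there is no re-entry, and case (b) of Lemma 3 holds.

Suppose a downward transition $r\to l$ is external. Take a coin for $k$. Let node $j$ start in $r$, move up from $r$ to $k$ at unit rates, and take $r\to l$ at rate $X$. Let node $i$ start in $0$ and fire at rate $X$. Given $X$, the events $\{x_i(1)=0\}$ and $\{x_j(1)=k\}$ are independent, and each is strictly more likely when $X=0$. Then $\sigma_{ij}^{0,k}(1)>0$, a contradiction. The diagram is therefore a loop, and by Lemma 9 it is a ladder. ∎

The question in [1] can also be read as asking for the signs of all covariances, including those that do not enter the moment equations.

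**Corollary 1 (All Pairs of Variables).** *Under Assumption 1, $\sigma_{ij}^{c,c'}$ has a fixed sign for every pair of compartments if and only if the diagram is $SIS$.*

**Proof.** By Theorem 1, the diagram must be a ladder. If $k=1$, it is $SIS$, and every covariance equals $\pm\sigma_{ij}^{0,1}$.

If $k\ge2$, let $j$ be a coin for $k$. Let $i$ start in $0$, fire at rate $1+X$, and take $1\to2$ at rate $1$. The two functions $t\mapsto\Pr(x_i(t)=1\mid X)$ are different, and both have integral $1$. Hence $\sigma_{ij}^{1,k}$ takes both signs. ∎

The constructions above use directed links and zero rates. Neither is essential, as we prove in the Appendix.

**Corollary 2 (Undirected Networks).** *Theorem 1 remains true if only instances with strictly positive rates and symmetric weights, $\beta_{ij}^{a;c\to c'}=\beta_{ji}^{a;c\to c'}$, are allowed.*

### F. Prescribed Rates

One may instead fix the rates and vary only the graph. A *homogeneous model* is any diagram, not necessarily satisfying Assumption 1, together with positive rational rates $\delta^{c\to c'}$ and $\beta^{a;c\to c'}$. Its instances are finite simple undirected graphs with deterministic initial states, using these rates at every node and edge.

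**Theorem 2.** *Given a homogeneous model, it is undecidable whether (G2) holds for all its instances. Given also two compartments $c$ and $a$, it is undecidable whether $\sigma_{ij}^{c,a}\ge0$ for all its instances.*

**Proof.** By Matiyasevich's theorem [18], it is undecidable whether an integer polynomial $R(n_1,\dots,n_r)$ has a root in the non-negative integers. Put $n_0=1$ and write
$$1-2R^2=\sum_{w\in\{0,\dots,r\}^d}\gamma_w\,n_{w_1}\cdots n_{w_d}.$$
Choose a rational $\eta>0$ with $|\eta\gamma_w|<1/2$ for all $w$. The model has the following parts.

- Compartments $b_1,\dots,b_r$ have no transitions.
- An internal transition $z\to a$ has rate $1$.
- Each word of length at most $d$ over $\{0,\dots,r\}$ is a compartment. A transition from a compartment $s$ to the empty word is driven by $a$ at rate $1$.
- A word of length less than $d$ appends the letter $0$ internally at rate $1$. It appends the letter $l\ge1$ by a transition driven by $b_l$ at rate $1$.
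- A word $w$ of length $d$ moves internally to $c$ at rate $\frac12+\eta\gamma_w$, and to $c'$ at rate $\frac12-\eta\gamma_w$.
- The internal transitions $c\to c'$ and $c'\to c$ have rate $1/4$.
- The compartment $c$ drives a transition between two further compartments, so that $c$ is an affector.

Mean field is exact for $a$ and for the $b_l$. If node $i$ does not start in $s$, mean field is exact for $c$ at $i$, and $\sigma_{ij}^{c,a}=0$.

Now let $i$ start in $s$, with $n_l$ neighbors in $b_l$. It leaves $s$ at a time $U$ with $\Pr(U>t)=\mathbb Ee^{-\Lambda(t)}$, where $\Lambda(t)$ is the total time its neighbors have spent in $a$. It reaches $\{c,c'\}$ after a further independent time $W$, which is a sum of $d+1$ exponential variables with rates at least $1$. Independently of $U$ and $W$, it enters at $c$ with probability
$$q=\frac12+\frac{\eta\,(1-2R(n)^2)}{(n_0+\dots+n_r)^d}.$$
Therefore
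$$p_i^c(t)=\mathbb E\,g(t-U-W),\qquad g(x)=\mathbf 1\{x\ge0\}\Big(\tfrac12+(q-\tfrac12)e^{-x/2}\Big).$$
The same formula gives $\phi_i^c$ if $U$ is replaced by a time $\hat U$ with survival function $e^{-\mathbb E\Lambda(t)}$. By Jensen's inequality, $\hat U$ is stochastically no larger than $U$.

Suppose $R$ has no root. Then $q<1/2$ and $g$ is nondecreasing, so (G2) holds. If $j$ starts in $z$, both $\mathbf 1\{x_j(t)=a\}$ and the conditional probability of $x_i(t)=c$ are nonincreasing functions of the time at which $j$ jumps. Hence $\sigma_{ij}^{c,a}\ge0$. For any other initial state of $j$, the covariance is zero.

Suppose $R(n)=0$, so that $q>1/2$. Take a star with center $i$ in $s$, with $n_l$ leaves in $b_l$, one leaf in $a$, and one leaf $j$ in $z$. As $t\to\infty$,
$$p_i^c(t)=\tfrac12+(q-\tfrac12)e^{-t/2}\big(\mathbb Ee^{U/2}\,\mathbb Ee^{W/2}+o(1)\big).$$
Here $\hat U$ is strictly smaller than $U$ in the stochastic order, so $\phi_i^c(t)<p_i^c(t)$ for large $t$. The probability of $x_i(t)=c$ given $x_j(t)=z$ has the same expansion with $U$ replaced by a unit exponential variable, which is strictly larger. So $\sigma_{ij}^{c,a}(t)<0$ for large $t$.

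Each of the two properties thus holds exactly when $R$ has no root. ∎

## III. Example Applications

All the diagrams in this section satisfy Assumption 1, and Theorem 1 classifies them by inspection.

| Diagram | Family | (G1), (G2) | (G3) |
|---|---|---|---|
| $SIS$; $S\leftrightarrow E\leftrightarrow I$ with affector $I$ | ladder | hold | holds |
| $SIR$; $SEIR$ | one-shot | fail | holds |
| $SEIS$ with affector $I$ | loop | fail | fails |
| $SIRS$; $SI_1SI_2S$; $SEIV$ | none | fail | fails by any factor |

### A. $SIS$ and $SEIS$

The $SIS$ guarantee survives the insertion of a latent stage if nodes recover back through that stage. It is lost if they recover directly from $I$ to $S$. If the latent stage of $SEIS$ is itself infectious, the diagram is no longer a loop, and the error is unbounded.

### B. $SIR$

The only closure covariance of $SIR$ is $\sigma_{ij}^{S,I}$, and by Theorem 1 it takes both signs. The refined $SIR$ system in [1], which was derived from a fixed sign for this covariance, therefore cannot be justified in that way.

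Mean field does bound any cost that is a non-negative combination of expected times spent infectious during $[0,T]$. This remains true with further latent or infectious stages, and with permanent vaccination $S\to R$.

### C. $SI_1SI_2S$, $SEIV$ and $SIRS$

In $SI_1SI_2S$, each infection pre-empts the other. In $SEIV$ and $SIRS$, the affector $I$ is open and the loss of immunity creates a re-entry. All three have unbounded error. In particular, the over-approximation of $E$ and $I$ seen in the $SEIV$ simulations of [1] is not a general property of that model.

## IV. Summary and Future Work

We have classified the diagrams satisfying Assumption 1 for which mean field is a bound on every instance. A pointwise bound is equivalent to fixed covariance signs and occurs only for ladders. A time-integrated bound occurs in addition for one-shot diagrams, where it comes from concavity rather than from a covariance sign. For any other such diagram, a guarantee requires a different bounding system or restrictions on the instance.

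Three questions remain open. For loops that are not ladders, we have shown that the bound fails, but not whether the error is unbounded. Diagrams outside Assumption 1, such as those with a permanently infectious compartment, are not classified, although all the lemmas except Lemma 3 still apply to them. Finally, the converse parts of Theorem 1 use random initial states, and more diagrams may admit a bound if only deterministic initial states are allowed.

## Appendix

### A. Proof of Corollary 2

Only the counterexamples need attention. Each is a strict inequality on a finite network at a finite time, so it survives the addition of a small constant to every rate. It remains to obtain symmetric weights. We add the reverse of every link and check that the conclusions persist.

*Transitions driven by their own tails.* Suppose $a$ drives $a\to c'$. This transition pre-empts, so the diagram is neither a loop nor one-shot.

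Two nodes started in $a$ and joined with weight $M$ have $p^a\ge1/2$ and $\phi^a=1/(1+Mt)$. So the error is unbounded. Next, take a center that starts in $a$ or $c'$ with equal probabilities, joined with unit weights to two leaves that start in $a$. Then $\sigma^{a,a}$ equals $-t/4+O(t^2)$ between the center and a leaf, and $t^2/4+O(t^3)$ between the leaves. So (G1) fails.

We may now assume that no transition is driven by its own tail. We may also assume $|\mathcal C|\ge3$, since otherwise the diagram is $SIS$.

*Signals.* Define $\mathcal S_a$ using symmetric instances. In Lemma 4, a given copy is affected by the reverse links with probability $O(1/N)$. The expected change in the rate at $i$ is thus $O(1/N)$. In mean field all copies have the same solution, so the reverse links perturb a system of fixed dimension by $O(1/N)$. Lemma 4 therefore still holds.

*Frozen nodes, coins and sources.* A node frozen in $a$ cannot be moved by a transition driven by $a$. For a coin acting on $c\to c'$, choose its second value outside $\{a,c\}$, so that it stays frozen.

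The last coin in the proof of Theorem 1 acts on two transitions, but neither enters or leaves $k$. Its indicator $X$ is therefore unchanged. For the same reason, the reverse links do not change the time that the source in Lemma 9 spends in $k$. In Lemma 6, node $i$ can reach $b$ only after $j'$ has stopped in $b\ne d$, so the reverse link has no effect on the exact process.

*Dilution.* Choose a dilution with $m$ minimal. If $m=1$, the two-node construction of Lemma 8 is already symmetric. Let $m\ge2$. Write $e_l$ for the first transition of $R_l$, and put $P_l=Z_l\setminus\{t_l\}$, with indices taken modulo $m$.

By minimality, the ends $b_l$ are distinct. They are not open, so $b_l\notin P_{l'}$ for $l'\ne l$. Since also $b_l\ne t_{l+1}$, we have $b_l\notin Z_{l+1}$. The reverse link from node $l+1$ to node $l$ acts only while node $l+1$ is in $b_l$. Thus no reverse link ever acts if $z\ne b_m$.

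If $z=b_m$, node $1$ can push node $m$ along $e_1$. The head of $e_1$ lies in $P_1$, so it can equal $b_{m-1}$ only when $m=2$. In that case node $2$ may in turn push node $1$ along $e_2$. No other pushes are possible, and node $1$ still never leaves $z$. No push occurs in the exact process when node $1$ starts in $b_1$, so the lower bounds in Lemma 8 are unchanged. For the upper bounds there are two cases.

- Suppose $t_1\ne t_m$. Node $m$ can be pushed only after it has fired, so it still reaches $b_m$ only after firing. In mean field, pushes on node $1$ have rate $O(\varepsilon)$ and act on mass at most $\varepsilon$. They contribute $O(\varepsilon^2)$.
- Suppose $t_1=t_m$. The head of $e_1$ is not in $P_m$. Otherwise $e_1$ and a final segment of $P_m$ would give a relay that is driven by its own end $b_m$ and misses $b_1$, contradicting minimality. Likewise, if $m=2$, the head of $e_2$ is not in $P_1$. A pushed node therefore leaves its relay permanently, and the upper bounds remain valid.

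So Lemma 8 holds with symmetric weights, which completes the proof. ∎
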